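\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\lfp}{lfp}
\DeclareMathOperator{\gfp}{gfp}
\DeclareMathOperator{\fp}{fp}

\begin{document}

\title{\LARGE \bf Termination and Undecidability of Controller Synthesis on Zoom Quantizer based Abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether controllers can be computed on the abstractions that Ren and Dimarogonas obtain from a zoom quantizer. These abstractions are infinite in general, since the quantization parameter need never return to an earlier value. We consider incrementally stable systems with finitely many inputs and analytic or semialgebraic sampled dynamics. Suppose that the parameter is kept between two positive bounds and that the zoom factors have multiplicative rank at most two. Then, once countably many parameter values are discarded, the usual fixed-point algorithm terminates for every $\omega$-regular specification and yields a finite look-up table. For rational data, synthesis is decidable with no values discarded. Neither condition can be dropped if the environment has an input and specifications may read the zoom events. Without the lower bound, synthesis is undecidable for a scalar linear system and any multiplicatively independent zoom-in and zoom-out factors, whatever the initial parameter. With a sufficiently wide bounded range and zoom-in and zoom-out factors of rank three, it is undecidable whether a suitable initial parameter exists.
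\end{abstract}

\section{Introduction}
\label{sec-intro}

Symbolic control replaces a continuous system by a discrete one, solves a game on the latter, and transfers the solution through an approximate bisimulation relation \cite{Girard2007, Pola2008, Tabuada2009}. The game is solved by iterating a predecessor operator. This iteration stops because the abstraction is finite or, more generally, has a finite quotient \cite{Henzinger2005}. The same reason applies to multiscale abstractions, which use finitely many grids \cite{Girard2016, Hsu2018}.

Ren and Dimarogonas \cite{Ren2019} build an abstraction from the zoom quantizer of \cite{Liberzon2003}. Only one bounded region is quantized at a time. Whenever a new region is generated, the quantization parameter $\mu$ is multiplied by a factor $\Omega_{\ini}<1$ near obstacles and targets, and by a factor $\Omega_{\out}\geq1$ elsewhere. Hence $\mu$ takes values $\Omega_{\ini}^{i}\Omega_{\out}^{j}\mu_{0}$. For factors as simple as $2/3$ and $2$ these values are pairwise distinct, so a run that keeps zooming uses infinitely many lattices. Approximate bisimilarity is established in \cite{Ren2019}, but no synthesis algorithm is given, and both factors equal one in the example there. It is therefore natural to ask whether synthesis on this abstraction is possible at all.

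We show that the answer depends on the rank of the multiplicative group generated by the zoom factors, and on whether $\mu$ has a positive lower bound. The contributions fall into two groups. First, let $\mu$ range over a compact interval, let the rank be at most two, and let the sampled dynamics be analytic or semialgebraic. Then, outside a countable set of values of $\mu$, every nested fixed-point iteration terminates and a finite controller exists (Theorem \ref{thm-1}), even though there may be no finite bisimulation quotient. We bound the number of safety and reachability iterations under a Diophantine condition (Theorem \ref{thm-2}), and decide synthesis exactly for rational data (Theorem \ref{thm-3}). Second, for games against an environment with specifications that read the zoom events, neither the lower bound nor the rank condition can be dropped. Without a lower bound on $\mu$, as in \cite{Ren2019}, independent $\Omega_{\ini}$ and $\Omega_{\out}$ make synthesis undecidable for every initial parameter (Theorem \ref{thm-4}). With a sufficiently wide compact range and rank three, the existence of a good initial parameter is undecidable (Theorem \ref{thm-5}). Rank three can arise simply by giving obstacles and targets different zoom-in factors. The closest earlier results concern fixed points on almost periodic words \cite{Bruse2021, Lehr2026} and interval translation maps \cite{Boshernitzan1995}, and are compared with ours in Remark \ref{rmk-2}.

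\section{Control Systems and Dynamic Abstraction}
\label{sec-systems}

\subsection{Notations}

We write $\mathbb{N}:=\{0, 1, \ldots\}$, $\|\cdot\|$ for the infinity norm, and $\mathbf{B}(x, r)$ for a closed ball. A box is a product of compact intervals, possibly degenerate. The circle is $\mathbb{T}:=\mathbb{R}/\mathbb{Z}$, and $|\psi|_{\mathbb{T}}$ is the distance from $\psi$ to $0$ in $\mathbb{T}$. The \emph{rank} of finitely many positive numbers is the rank of the multiplicative group that they generate. They are \emph{independent} if their logarithms are linearly independent over $\mathbb{Q}$. Least and greatest fixed points are denoted by $\lfp$ and $\gfp$.

\subsection{Nonlinear Control Systems}

We consider a system $\Sigma$ given by $\dot{x}=f(x, u)$, where $x\in\mathbb{R}^{n}$ and $f$ is globally Lipschitz in $x$. The input $u=(v, w)$ belongs to a finite set $U=U_{c}\times U_{e}$. The controller chooses $v$, and then the environment chooses $w$. Let $\mathbf{x}(t, x, \mathbf{u})$ be the state at time $t$ from $x$ under the signal $\mathbf{u}$.

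\begin{definition}[see \cite{Pola2008}]
\label{def-1}
$\Sigma$ is \textit{incrementally globally asymptotically stable ($\delta$-GAS)} if some function $\beta$ of class $\mathcal{KL}$ satisfies $\|\mathbf{x}(t, x, \mathbf{u})-\mathbf{x}(t, x', \mathbf{u})\|\leq\beta(\|x-x'\|, t)$ for all $t\geq0$, $x$, $x'$ and $\mathbf{u}$.
\end{definition}

Inputs are held for a period $\tau>0$, and $F_{u}(x):=\mathbf{x}(\tau, x, u)$. Throughout, $\Sigma$ is $\delta$-GAS, a box $X$ satisfies $F_{u}(X)\subseteq X$ for all $u$, and each $F_{u}$ is real analytic or semialgebraic. For instance, $F_{u}$ is analytic whenever $f(\cdot, u)$ is.

\subsection{Dynamic Abstraction}

Let $Q_{\mu}(y):=\mu\lfloor y/\mu+1/2\rfloor$, componentwise. Fix an integer $M\geq1$, \emph{marked regions} $\mathcal{O}_{1}, \ldots, \mathcal{O}_{m}$ that are finite unions of boxes, and \emph{zoom factors} $\Omega_{0}, \ldots, \Omega_{m}>0$. The \emph{zoom range} $I$ is either $(0, \mu_{\max}]$ or a compact interval $[\mu_{\min}, \mu_{\max}]$ with $\mu_{\min}>0$. The precision $\varepsilon$ satisfies
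\begin{equation}
\label{eqn-1}
\beta(\varepsilon, \tau)+\mu_{\max}/2\leq\varepsilon.
\end{equation}

\begin{definition}[after \cite{Ren2019}]
\label{def-2}
A state of the \textit{dynamic abstraction} is a triple $(c, q, \mu)$ with $\mu\in I$, $c, q\in\mu\mathbb{Z}^{n}$, $\|q-c\|\leq M\mu$, and $q$ within distance $\varepsilon$ of $X$. Its output is $q$ and its region is $\mathcal{S}:=\mathbf{B}(c, (M+1)\mu)$. Under the input $u$, put $y:=F_{u}(q)$.
\begin{itemize}
\item If $y\in\mathbf{B}(c, M\mu)$, the successor is $(c, Q_{\mu}(y), \mu)$.
\item Otherwise, let $j$ be the least index with $\mathcal{S}\cap\mathcal{O}_{j}\neq\varnothing$, and $j:=0$ if there is none. Put $\mu':=\Omega_{j}\mu$ if $\Omega_{j}\mu\in I$, and $\mu':=\mu$ if not. The successor is $(Q_{\mu'}(y), Q_{\mu'}(y), \mu')$.
\end{itemize}
The \textit{event} of the transition is $j$ if $\Omega_{j}$ is applied, and $\bot$ otherwise. The initial state for $x_{0}\in X$ and $\mu_{0}\in I$ is $(Q_{\mu_{0}}(x_{0}), Q_{\mu_{0}}(x_{0}), \mu_{0})$.
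\end{definition}

If $x\in X$ and $\|x-q\|\leq\varepsilon$, then the next output $q'$ satisfies $\|F_{u}(x)-q'\|\leq\beta(\varepsilon, \tau)+\mu_{\max}/2\leq\varepsilon$. Hence successors are again states, and $\|x-q\|\leq\varepsilon$ defines an $\varepsilon$-approximate bisimulation relation, as in \cite[Theorem 1]{Ren2019}. A controller is applied to $\Sigma$ by running the abstraction alongside it.

\begin{remark}
\label{rmk-1}
The strategy of \cite{Ren2019} corresponds to $m=1$, $\Omega_{0}=\Omega_{\out}$, $\Omega_{1}=\Omega_{\ini}$ and $I=(0, \mu_{\max}]$, where $\mathcal{O}_{1}$ consists of the obstacles and the region to be reached. Definition \ref{def-2} fixes some choices that are left open there. A new region is centered at the quantized state, it is also generated when $y$ jumps out of $\mathcal{S}$, and a zoom that would leave $I$ is skipped. We also absorb the constant step size into $\mu$, use a fixed input alphabet, and allow an environment input.
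\hfill $\square$
\end{remark}

\section{Synthesis Notions}
\label{sec-notions}

A \emph{specification} is a deterministic parity automaton with priorities $1, \ldots, d$. At each step it reads the input, the event, and which of finitely many given boxes contain the new output. A run is winning if the largest priority seen infinitely often is even. This covers all $\omega$-regular properties of these data. In a \emph{reachability specification}, the aim is to enter an accepting sink.

\begin{definition}
\label{def-3}
Given a dynamic abstraction, a specification, $x_{0}\in X$ and an interval $I_{0}\subseteq I$, possibly a point, the \textit{synthesis problem} asks whether the controller can enforce the specification for some $\mu_{0}\in I_{0}$. The data are \textit{rational} if the maps $F_{u}$ are semialgebraic over $\mathbb{Q}$ and the zoom factors, $\varepsilon$, $x_{0}$ and the endpoints of all intervals and boxes are rational.
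\end{definition}

For a compact zoom range, only the following structure matters.

\begin{definition}
\label{def-4}
A \textit{zoom game} consists of a finite set $S$, a compact interval $I\subset(0, \infty)$, a finite set $\Gamma\subset(0, \infty)$, and a map $\Delta: S\times I\times U\to S\times\Gamma$. If $\Delta(s, \mu, u)=(s', \Omega)$, then $\Omega\mu\in I$, and the $u$-successor of $(s, \mu)$ is $(s', \Omega\mu)$. There is a finite set $C\subset I$ of \textit{thresholds}, containing the endpoints of $I$, such that each $\Delta(s, \cdot, u)$ is constant on each component of $I\backslash C$.
\end{definition}

\begin{lemma}
\label{lem-1}
If $I$ is compact, the product of the dynamic abstraction with a specification is a zoom game with $\Gamma=\{1, \Omega_{0}, \ldots, \Omega_{m}\}$. For rational data it is computable and its thresholds are algebraic.
\end{lemma}

\begin{proof}
Let $s$ consist of $c/\mu$, $q/\mu$ and the automaton state. The two integer vectors are bounded since $\mu\geq\mu_{\min}$. Pairs $(s, \mu)$ that do not represent a state are sent to a losing sink. For fixed $s$ and $u$, the transition is determined by the signs of finitely many functions of $\mu$. Each is affine, or is an affine function plus a component of $F_{u}(k\mu)$ for a fixed $k\in\mathbb{Z}^{n}$. The sign of an analytic or semialgebraic function is constant on the cells of a finite partition of $I$ into points and intervals. For rational data, quantifier elimination computes this partition.
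\end{proof}

Let $\Pre(Z)$ be the set of states at which some $v\in U_{c}$ leads into $Z$ for all $w\in U_{e}$. Let $G(Z_{1}, \ldots, Z_{d})$ be built by unions and intersections from the sets $Z_{i}$, $\Pre(Z_{i})$ and $S'\times I$ with $S'\subseteq S$. Given $\fp_{j}\in\{\lfp, \gfp\}$, put $G_{0}:=G$ and
\begin{equation*}
G_{j}(\mathbf{Z}):=\fp_{j} Z_{j}.\ G_{j-1}(Z_{j}, \mathbf{Z}), \quad \mathbf{Z}=(Z_{j+1}, \ldots, Z_{d}).
\end{equation*}
The usual algorithm evaluates $G_{j}(\mathbf{Z})$ recursively by
\begin{equation}
\label{eqn-2}
Y_{k+1}=G_{j-1}(Y_{k}, \mathbf{Z}),
\end{equation}
where $Y_{0}$ is empty for $\lfp$ and is the set of all states for $\gfp$. The sequence is monotone, and if $Y_{k+1}=Y_{k}$, then $Y_{k}=G_{j}(\mathbf{Z})$.

Let $P_{i}$ be the set of states of priority $i$. By \cite{Emerson1991, Walukiewicz2002}, on finite and infinite game graphs alike, the winning set is $G_{d}$ for
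\begin{equation}
\label{eqn-3}
G=\textstyle\bigcup_{i=1}^{d}\left(P_{i}\cap\Pre(Z_{i})\right),
\end{equation}
with $\fp_{j}=\gfp$ for even $j$ and $\fp_{j}=\lfp$ for odd $j$.

Let $\mathbb{G}$ be the group generated by $\Gamma$. A parameter $\mu\in I$ is \emph{grazing} if $\mu\in C\mathbb{G}$. There are countably many such parameters, and the set $I^{\circ}$ of the others is invariant under all moves. A subset of $S\times I^{\circ}$ is \emph{simple} if it is a finite union of sets $\{s\}\times(J\cap I^{\circ})$, where $J$ is an interval with grazing endpoints. On $S\times I^{\circ}$, simple sets are closed under Boolean operations and under $\Pre$. Indeed, each endpoint of $\Pre(Z)$ is a threshold, or an endpoint of $Z$ divided by an element of $\Gamma$. A feedback with values in $U_{c}$ is \emph{simple} if its level sets are simple, that is, if it is a finite look-up table.

\section{Finite Termination}
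\label{sec-termination}

In this section $I$ is compact. Except in Subsection \ref{subsec-decide}, all sets and fixed points are taken in $S\times I^{\circ}$.

\subsection{Propagation of Changes}

For $B\subseteq I^{\circ}$, write $Z|_{B}:=Z\cap(S\times B)$ and $\partial B:=(\Gamma B\cap I)\backslash B$. Given an iteration \eqref{eqn-2}, we say that $B$ \emph{changes at step $k$} if $Y_{k+1}|_{B}\neq Y_{k}|_{B}$. Because of its inner fixed points, $G_{j-1}$ may depend on states arbitrarily many moves away. Nevertheless, a late change has to enter $B$ through its boundary.

\begin{lemma}
\label{lem-2}
Let $B$ be finite and $b:=|S||B|$. If $B$ changes at a step $k\geq b$, then $\partial B$ changes at some step in $[k-b, k]$.
\end{lemma}

\begin{proof}
Put $\bar{B}:=B\cup\partial B$. We first construct monotone maps $h_{j}$ such that, for all $\mathbf{Z}$,
\begin{equation}
\label{eqn-4}
G_{j}(\mathbf{Z})|_{B}=h_{j}\left(\mathbf{Z}|_{\bar{B}};\ G_{j}(\mathbf{Z})|_{\partial B}\right).
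\end{equation}
The map $h_{0}$ exists because successors of states in $S\times B$ lie in $S\times\bar{B}$. Let $j\geq1$ and $\fp_{j}=\lfp$; the other case is dual. With $y$ ranging over subsets of $S\times B$, define
\begin{equation*}
h_{j}(\mathbf{z};\ \omega):=\lfp y.\ h_{j-1}(y\cup\omega, \mathbf{z};\ \omega).
\end{equation*}
Let $Y:=G_{j}(\mathbf{Z})$, $\omega:=Y|_{\partial B}$, $\mathbf{z}:=\mathbf{Z}|_{\bar{B}}$ and $y^{*}:=h_{j}(\mathbf{z}; \omega)$. Since $Y=G_{j-1}(Y, \mathbf{Z})$, the induction hypothesis shows that $Y|_{B}$ is a fixed point of the map defining $y^{*}$. Thus $y^{*}\subseteq Y|_{B}$.

Let $Y'\subseteq Y$ be obtained from $Y$ by replacing $Y|_{B}$ with $y^{*}$. By monotonicity, $G_{j-1}(Y', \mathbf{Z})\subseteq Y$. In particular its restriction to $\partial B$ is contained in $\omega$, and so
\begin{equation*}
G_{j-1}(Y', \mathbf{Z})|_{B}\subseteq h_{j-1}(y^{*}\cup\omega, \mathbf{z};\ \omega)=y^{*}.
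\end{equation*}
Hence $G_{j-1}(Y', \mathbf{Z})\subseteq Y'$. The least fixed point is contained in every such set, so $Y\subseteq Y'$ and \eqref{eqn-4} follows.

Now suppose that $\partial B$ changes at no step in $[k-b, k]$. By \eqref{eqn-4} for $j-1$, one fixed map sends $Y_{l}|_{B}$ to $Y_{l+1}|_{B}$ for all $l\in[k-b, k]$. As $B$ changes at the last of these $b+1$ steps, it changes at all of them. This is impossible for a monotone sequence of subsets of a set with $b$ elements.
\end{proof}

\subsection{Termination and Finite Controllers}

If $\Gamma$ has rank two, we use the following coordinates. Choose generators $g_{1}>1$ and $g_{2}$ of $\mathbb{G}$, so that $\alpha:=\log_{g_{1}}g_{2}$ is irrational. The \emph{phase} of $\mu$ is $\phi(\mu):=\log_{g_{1}}\mu\in\mathbb{T}$. At most $N_{0}:=1+\lfloor\log_{g_{1}}(\mu_{\max}/\mu_{\min})\rfloor$ points of $I$ have the same phase. There is an integer $L\geq1$ such that every move adds $l\alpha$ to the phase for some integer $|l|\leq L$. A point of $I$ is non-grazing exactly when its phase lies in $\mathbb{T}^{\circ}:=\mathbb{T}\backslash(\phi(C)+\alpha\mathbb{Z})$.

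\begin{theorem}
\label{thm-1}
Consider a zoom game in which $\Gamma$ has rank at most two, restricted to $S\times I^{\circ}$.
\begin{itemize}
\item[(i)] For all $G$, $j$ and simple $\mathbf{Z}$, the iteration \eqref{eqn-2} consists of simple sets and stops after finitely many steps.
\item[(ii)] For every parity condition on $S$, the winning set is simple, and one simple feedback wins from all of its states.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We use induction on $j$. By the induction hypothesis, or by the closure properties if $j=1$, every $Y_{k}$ is simple. If the rank is at most one, the sets $\mu\mathbb{G}\cap I$ have bounded size and empty boundary, and Lemma \ref{lem-2} gives termination. Let the rank be two, and define
\begin{align*}
A(\psi)&:=\{\mu\in I^{\circ}: \phi(\mu)=\psi+l\alpha \text{ for some } |l|\leq L\}, \\
D_{k}&:=\{\psi\in\mathbb{T}^{\circ}: A(\psi) \text{ changes at step } k\}.
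\end{align*}
Each $D_{k}$ is the intersection of $\mathbb{T}^{\circ}$ with a finite union of open arcs. Since the iteration is monotone, no $\psi$ belongs to more than
\begin{equation}
\label{eqn-5}
N:=(2L+1)N_{0}|S|
\end{equation}
of the sets $D_{k}$.

Suppose that the iteration never stops. We construct $k_{1}<k_{2}<\cdots$ with $D_{k_{1}}\cap\cdots\cap D_{k_{i}}\neq\varnothing$, which is a contradiction for $i=N+1$. Take $k_{1}:=0$. Given $k_{1}, \ldots, k_{i}$, choose a nonempty open arc $V$ such that $V\cap\mathbb{T}^{\circ}$ lies in the intersection. As $\alpha$ is irrational, there is $H$ such that any $H$ consecutive points of any orbit of the rotation by $\alpha$ meet $V$. Put
\begin{equation}
\label{eqn-6}
k:=k_{i}+2HN_{0}|S|+1.
\end{equation}
Some $\{\mu\}$ changes at step $k$. Choose $l_{+}, l_{-}\in\{1, \ldots, H\}$ with $\psi_{\pm}:=\phi(\mu)\pm l_{\pm}\alpha\in V$. Let $B$ consist of the points of $I^{\circ}$ with phases $\phi(\mu)+l\alpha$, $-l_{-}<l<l_{+}$. Then $\mu\in B$, $|B|\leq2HN_{0}$ and $\partial B\subseteq A(\psi_{+})\cup A(\psi_{-})$. By Lemma \ref{lem-2}, one of $A(\psi_{\pm})$ changes at a step $k_{i+1}\in(k_{i}, k]$. Thus $D_{k_{i+1}}$ meets $V\cap\mathbb{T}^{\circ}$, as required.

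(ii) Take $G$ from \eqref{eqn-3}. We follow the standard extraction of a strategy and check that it stays simple. We claim that for simple $\mathbf{Z}$ there is a simple feedback on $Y:=G_{j}(\mathbf{Z})$ under which:
\begin{itemize}
\item[(a)] all successors of $Y\cap P_{i}$ lie in $Z_{i}$ if $i>j$, and in $Y$ if $i\leq j$;
\item[(b)] every play that stays in $Y\cap(P_{1}\cup\cdots\cup P_{j})$ is winning.
\end{itemize}
For $j=0$, choose at each state the first input that satisfies (a). For even $j>0$, use the feedback for $G_{j-1}(Y, \mathbf{Z})=Y$. A play as in (b) either sees priority $j$ infinitely often, or has a tail to which the induction hypothesis applies.

For odd $j$, we have $Y=Y_{K}$ for a finite $K$ by (i). On $Y_{k}\backslash Y_{k-1}$, use the feedback for $G_{j-1}(Y_{k-1}, \mathbf{Z})=Y_{k}$. The result is simple and satisfies (a). Along a play as in (b), the index $k$ never increases, and it decreases after each visit to $P_{j}$. Hence some tail has constant index and avoids $P_{j}$, and the induction hypothesis applies to it. The case $j=d$ proves (ii).
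\end{proof}

\begin{remark}
\label{rmk-2}
Finite convergence without a finite bisimulation quotient was exhibited in \cite{Bruse2021}. Lehr and Bruse \cite{Lehr2026} proved that all modal fixed points converge finitely on an infinite word if and only if the word is almost periodic. For exactly two independent factors, the states reachable from one initial state can be arranged along such a word, so termination from that state is essentially their result. Theorem \ref{thm-1} treats all non-grazing parameters at once, and it allows the phase to move in both directions, as it does for the factors $2$, $3$ and $1/6$.

Boshernitzan and Kornfeld \cite{Boshernitzan1995} showed that the images $T^{k}([0, 1))$ of an interval translation map $T$ stabilize if its parameters have rational rank at most two, and gave a map of rank three for which they do not. These images form the safety iteration of the game in which the controller moves $\log\mu$ to one of its preimages. Theorem \ref{thm-1} thus extends their result to two players and nested fixed points, and their example shows that part (i) fails in rank three.
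\hfill $\square$
\end{remark}

\subsection{Number of Iterations}

On a finite abstraction, the number of safety or reachability iterations is at most the number of states. For zoom games it is governed by Diophantine conditions of the form
\begin{equation}
\label{eqn-7}
|\phi(\theta)-\phi(\theta')+l\alpha|_{\mathbb{T}}\geq\gamma(1+|l|)^{-\zeta},
\end{equation}
with constants $\gamma>0$ and $\zeta\geq1$. The inequality is required for all $\theta, \theta'\in C$ and $l\in\mathbb{Z}$ for which the left side is nonzero.

\begin{theorem}
\label{thm-2}
Fix $I$, $C$ and a set $\Gamma$ of rank two. Let $K$ be the number of steps of \eqref{eqn-2} on $S\times I^{\circ}$ for a single fixed point ($d=1$).
\begin{itemize}
\item[(i)] If \eqref{eqn-7} holds with $\zeta=1$, then $K\leq2^{O(|S|)}$. For some such $I$, $C$ and $\Gamma$, exponential growth occurs.
\item[(ii)] If $\Gamma$ and $C$ consist of algebraic numbers, then $K\leq2^{2^{O(|S|)}}$.
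\end{itemize}
\end{theorem}

\begin{proof}
The endpoints of $Y_{k}$ have phases $\phi(\theta)+l\alpha$ with $\theta\in C$ and $|l|\leq Lk$. Those of $D_{k}$ have the same form with $|l|\leq L(k+2)$. Under \eqref{eqn-7}, every nonempty intersection of sets among $D_{0}, \ldots, D_{k}$ therefore contains $V\cap\mathbb{T}^{\circ}$ for an arc $V$ of length at least $\gamma'(1+k)^{-\zeta}$, where $\gamma'>0$ does not depend on $S$.

(i) The measures of the sets $D_{k}$ sum to at most $N$ by \eqref{eqn-5}. Hence $\sum_{k<K}\gamma'/(1+k)\leq N$, which gives the upper bound.

For the lower bound, let $\alpha=(\sqrt{5}-1)/2$ and $I=[1, 2]$. Multiply $\mu$ by $2^{\alpha}$ if $\mu<2^{1-\alpha}$, and by $2^{\alpha-1}$ otherwise. Let $S=\{-p, \ldots, p\}$, with absorbing target $s=\pm p$. Elsewhere, $s$ increases by one if $\mu<\sqrt{2}$ and decreases by one otherwise. Condition \eqref{eqn-7} holds with $\zeta=1$, since $\alpha$ is badly approximable and $|1/2+l\alpha|_{\mathbb{T}}\geq|2l\alpha|_{\mathbb{T}}/2$. The sum of the first $k$ increments along an orbit of the rotation is $O(\log k)$, by the discrepancy bound for bounded partial quotients \cite[Chapter 2]{Kuipers1974}. These sums are unbounded by Kesten's theorem \cite{Kesten1966}, which says that an arc has bounded discrepancy only if its length lies in $\mathbb{Z}+\alpha\mathbb{Z}$. So the target is reached from $s=0$, but only after exponentially many steps in $p$, and the reachability iteration lasts at least that long.

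(ii) A nonzero integer combination of fixed logarithms of algebraic numbers is at least an inverse polynomial in the size of its coefficients \cite{Baker1993}. Hence \eqref{eqn-7} holds for some $\zeta$. For an arc $V$ of length $\lambda$, the number $H$ in \eqref{eqn-6} can be the least continued fraction denominator of $\alpha$ exceeding $3/\lambda$. If $H'$ is the preceding denominator, then $H\leq1/|H'\alpha|_{\mathbb{T}}=O(\lambda^{-\zeta})$. Thus the number $k$ in \eqref{eqn-6} is $O(|S|(1+k_{i})^{\zeta^{2}})$. The construction of $k_{i+1}\leq k$ works whenever $k<K$, and it must fail for some $i\leq N=O(|S|)$. This gives the bound.
\end{proof}

\subsection{Exact Decidability}
\label{subsec-decide}

The iteration need not terminate at grazing parameters; see Section \ref{sec-example}. For these we use a theorem of Semenov \cite{Semenov1984, Muchnik2003}, following its use for games in \cite{Rabinovich2007} and for powers of two bases in \cite{Berthe2024}. An infinite word over a finite alphabet is \emph{effectively almost periodic} if it is computable and, for each finite word, one can compute $l$ such that the finite word occurs either in every block of length $l$ or nowhere after position $l$. The theorem states that the monadic second-order (MSO) theory of $(\mathbb{N}, <)$ labeled by such a word is decidable, uniformly in these two algorithms.

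\begin{theorem}
\label{thm-3}
The synthesis problem is decidable for rational data with a compact zoom range and zoom factors of rank at most two.
\end{theorem}

\begin{proof}
Compute the game of Lemma \ref{lem-1}. Add to $C$ the endpoints of $I_{0}$ and the points at which $Q_{\mu}(x_{0})/\mu$ jumps. Theorem \ref{thm-1}, carried out with algebraic endpoints, settles all non-grazing $\mu_{0}$. It remains to treat the finitely many invariant sets $\theta\mathbb{G}\cap I$, $\theta\in C$. In rank at most one they are finite, so let the rank be two.

For $j\in\mathbb{Z}$, let $\xi_{j}$ be the element of $\theta g_{2}^{j}g_{1}^{\mathbb{Z}}$ in $[\mu_{\min}, g_{1}\mu_{\min})$. The points of $\theta\mathbb{G}\cap I$ are the numbers $\xi_{j}g_{1}^{i}\leq\mu_{\max}$ with $0\leq i<N_{0}$. A set of states is thus a tuple of subsets of $\mathbb{Z}$, indexed by $(s, i)$. A move changes $j$ by at most $L$. Comparing $\xi_{j}$ with finitely many computable algebraic numbers determines which states exist at position $j$, which are initial, and how each input changes $s$, $i$ and $j$. Let $\pi_{j}$ record the outcomes. Then $\Pre$ is first-order definable in $(\mathbb{Z}, <, \pi)$, so the fixed point \eqref{eqn-3} is MSO definable. After folding $\mathbb{Z}$ at $0$, our question is an MSO sentence about the computable word $(\pi_{j}, \pi_{-j})_{j\in\mathbb{N}}$.

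Since $\phi(\xi_{\pm j})=\phi(\theta)\pm j\alpha$, a given finite word occurs at position $j$ exactly when $j\alpha$ lies in a computable finite union of arcs and points. All endpoints have the form $\phi(\xi)$ with $\xi$ algebraic. If the union contains an open arc $V$, search for $l$ such that the arcs $V-j\alpha$, $0\leq j\leq l$, cover $\mathbb{T}$. This bounds the gaps between occurrences. Otherwise the union is finite. Each of its points $\phi(\xi)$ equals $j\alpha$ for at most one $j$, namely when $\xi\in g_{2}^{j}g_{1}^{\mathbb{Z}}$. This is decided, and $j$ is found, by testing whether $\xi$ is rational and factoring it. The word is therefore effectively almost periodic, and Semenov's theorem applies.
\end{proof}

\section{Undecidability}
\label{sec-undecidable}

We now drop each of the two conditions of Theorem \ref{thm-3} in turn. Both reductions use the scalar system $\dot{x}=-x+z$, which has finite static abstractions of every precision \cite{Pola2008}. The difficulty is therefore created by the zoom. Below, $\mathfrak{M}$ is a Turing machine started on a blank one-sided tape.

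\subsection{The Zoom Parameter as a Register}
\label{subsec-register}

Let $\mu_{\max}\geq1$, $\varepsilon:=\mu_{\max}$ and $R:=(M+2)\mu_{\max}$. The controller chooses $z$ from finitely many \emph{sites}. There are two sites of each type $j\in\{0, \ldots, m\}$, placed at distinct positive multiples of $10R$, and a test site at $11/8$. For $j\geq1$, let $\mathcal{O}_{j}$ be the union of the balls $\mathbf{B}(z, R)$ around the sites of type $j$. Let $X:=[0, z_{\max}]$, where $z_{\max}$ is the largest site, and let $x_{0}$ be a site of type $0$. Choose $\tau$ such that $e^{-\tau}$ is rational and $e^{-\tau}(z_{\max}+\varepsilon)<1/8$. Then \eqref{eqn-1} holds, and $|y-z|<1/8$ in every transition with input $z$.

The region generated on arrival at a site $z$ lies in $\mathbf{B}(z, R)$, and likewise for the initial region. Moving from a site of type $j$ to any other site therefore generates a new region and selects the factor $\Omega_{j}$. Define the \emph{register} $\nu$ as the value that $\mu$ will take at this move. The controller has two kinds of commands.
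\begin{itemize}
\item \emph{Command $\Omega_{j}$:} move to a site of type $j$ other than the current site. If $\Omega_{j}\nu\in I$, the command \emph{succeeds} and $\nu$ becomes $\Omega_{j}\nu$. Otherwise it \emph{fails} and $\nu$ is unchanged. The event of the following move shows which case occurred.
\item \emph{Test:} move to the test site. The new output is $Q_{\nu}(y)$ with $y\in(5/4, 3/2)$, and it equals $1$ if and only if $\nu=1$. Indeed, $Q_{\nu}(y)=1$ forces $1/\nu\in\mathbb{N}$ and $\nu/2\geq y-1>1/4$.
\end{itemize}

Both players also have finitely many auxiliary input symbols, which do not affect the dynamics. They serve to play the verification game known from the theory of alternation \cite{Chandra1981}. Let $\chi$ be a partial map from $I$ to a finite set of \emph{tiles}. After an opening sequence of commands, the controller \emph{claims} a tile $t$ from a designated set of halting tiles. A claim $t$ is \emph{true} if $\chi(\nu)=t$, and false otherwise. In each round, the controller either asks for a final check of its claim or offers one or two \emph{premises} for it. The environment selects a premise, the controller executes an associated block of commands, and that premise becomes the claim. Offers and selections are sent together with the last command of the preceding block or of the opening.

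A finite automaton can enforce these rules, checking success and failure one step late. It rejects on any violation, and accepts when a final check and all pending checks are passed. This is a reachability specification.

\subsection{Zoom Range without a Lower Bound}

Here the only available test is whether a zoom-out fails. The outcomes form a coding of an irrational rotation, which has no distinguished position at which to start a computation. We therefore start many computations and let them eliminate each other. Competing computations of this kind are used in \cite{Boyer2015} for random initial words.

\begin{lemma}
\label{lem-3}
From $\mathfrak{M}$ one can compute a cellular automaton of radius one, with states including $0$, $1$ and some halting states, that has the following property. Let $\alpha$ be irrational, let $E\subset\mathbb{T}$ be an arc of length in $(0, 1)$, and start the automaton on the word $(\mathbf{1}_{E}(\psi+j\alpha))_{j\in\mathbb{Z}}$. If $\mathfrak{M}$ does not halt, no halting state appears. If $\mathfrak{M}$ halts, there are a time and an arc of values $\psi$ for which cell $0$ is halting at that time.
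\end{lemma}

\begin{proof}
Every cell holding $1$ starts a copy of the same single-head machine. At the start of round $i\geq1$, the surviving copies own disjoint tapes $\{j, \ldots, j+i-1\}$, $j\in W_{i}$, whose ends are marked. A round consists of four passes of the head from left to right and back. Their durations depend only on $i$, so all copies stay synchronous.

In the first pass, a copy flags the cell $j+i$ if it is the left end of another tape. In the second, every flagged copy erases its tape and disappears, while the others change nothing. In the third, every remaining copy appends the cell $j+i$, which is now free. In the fourth, it performs the $i$-th step of $\mathfrak{M}$, for which $i+1$ cells suffice. A cell is halting if it shows the halting state of $\mathfrak{M}$. All these operations are local, and no halting state appears unless $\mathfrak{M}$ halts.

We have $W_{i+1}=W_{i}\backslash(W_{i}+i)$. Thus $W_{i}=\{j: \psi+j\alpha\in E_{i}\}$, where
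\begin{equation*}
E_{1}:=E, \qquad E_{i+1}:=E_{i}\backslash(E_{i}+i\alpha).
\end{equation*}
Each $E_{i}$ is a finite union of arcs and points, of measure less than one. If $E_{i}$ had positive measure and $E_{i+1}$ had measure zero, then $E_{i}$ would be invariant up to a null set under the rotation by $i\alpha$. This contradicts ergodicity. Hence every $E_{i}$ contains an arc. If $\mathfrak{M}$ halts at step $i$, all copies in $W_{i+1}$ show a halting state at the same time and at the same offset $l$ from their left ends. Cell $0$ is then halting for all $\psi\in E_{i+1}+l\alpha$.
\end{proof}

\begin{theorem}
\label{thm-4}
Let the zoom factors $\Omega_{0}=\Omega_{\out}>1$ and $\Omega_{1}=\Omega_{\ini}<1$ be independent, let $I=(0, 1]$, and consider the system of Subsection \ref{subsec-register}. From $\mathfrak{M}$ one can compute auxiliary alphabets and a reachability specification, reading only inputs and events, with the following property. If $\mathfrak{M}$ halts, the specification is enforceable for every $\mu_{0}\in I$. Otherwise it is enforceable for none. In particular, the synthesis problem is undecidable for any fixed initial parameter.
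\end{theorem}

\begin{proof}
Put $a:=\Omega_{\out}$, and choose the integer $r\geq1$ with $\Omega_{\ini}a^{r}=a^{\alpha}$ and $0<\alpha<1$. By independence, $\alpha$ is irrational. The \emph{depth} of $\nu\in I$ is the integer $k\geq0$ with $a^{k}\nu\in(1/a, 1]$. Let $\ell(\nu):=1$ if $a^{k+\alpha}\nu>1$, and $\ell(\nu):=0$ otherwise. Thus $\ell(\nu)=\mathbf{1}_{E}(\psi)$ for $\psi:=\log_{a}\nu\in\mathbb{T}$ and $E:=(-\alpha, 0]$. The map
\begin{equation*}
\sigma(\nu):=\Omega_{\ini}a^{r-\ell(\nu)}\nu
\end{equation*}
preserves the depth and adds $\alpha$ to $\psi$.

Run the automaton of Lemma \ref{lem-3} on the word given by $\psi$. The tile $\chi(\nu)$ records $\ell(\nu)$ and the parity of the depth. At depth $2i$ it also records the state of cell $i$ at time $i$, and at depth $2i+1$ the states of cells $i$ and $i+1$ at time $i$. A tile is halting if it records a halting state. At depth zero, $\chi(\nu)$ is one of two tiles $t_{0}, t_{1}$, according to $\ell(\nu)$. Since the automaton has radius one, there is a computable map $\rho$ such that, at positive depth,
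\begin{equation}
\label{eqn-8}
\chi(\nu)=\rho\left(\chi(a\nu), \chi(\sigma(a\nu))\right).
\end{equation}

The opening is arbitrary. A final check is allowed only for a claim $t_{\ell}$ with $\ell\in\{0, 1\}$. It consists of a command $\Omega_{\out}$, which must fail, then $\Omega_{\ini}$, and then $r$ commands $\Omega_{\out}$, the last of which must fail if and only if $\ell=1$. It is passed exactly when $\nu$ has depth zero and $\ell(\nu)=\ell$.

An offer for a claim $t$ is a pair $(t', t'')$ with $\rho(t', t'')=t$. The block for $t'$ is one command $\Omega_{\out}$, which must succeed. The block for $t''$ is the same command, followed by $\Omega_{\ini}$ and by $r-\ell'$ commands $\Omega_{\out}$, where $\ell'$ is the value of $\ell$ recorded in $t'$.

By \eqref{eqn-8} and induction on the depth, the controller wins from a true claim. Suppose that the claim is false. Then it cannot pass a final check. Given an offer, the environment selects $t'$ if the depth is zero or if $t'\neq\chi(a\nu)$. This leads to rejection or to a false claim. Otherwise $\ell'=\ell(a\nu)$, and $t''\neq\chi(\sigma(a\nu))$ by \eqref{eqn-8}, so selecting $t''$ leads to a false claim. Hence the environment prevents acceptance from any false claim.

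If $\mathfrak{M}$ does not halt, every halting claim is false. If it halts, Lemma \ref{lem-3} gives an open interval of values $\nu$ with a halting tile. The products $\Omega_{\ini}^{i}\Omega_{\out}^{j}$, $i, j\geq1$, are dense in $(0, \infty)$. The controller therefore reaches this interval in the opening from any $\mu_{0}$, by issuing the zoom-ins first.
\end{proof}

The proof uses $-\log\nu$ as a single counter with two incommensurable increments. For integer increments, parity games with one counter are decidable \cite{Serre2006}. Note also that Theorem \ref{thm-4} is unaffected by discarding countably many parameters, and that the same specification works for all independent pairs with the same $r$.

\subsection{A Third Zoom Factor}

\begin{theorem}
\label{thm-5}
Let the zoom factors have rank at least three, with one of them above $1$ and one below $1$. Let $\bar{\Omega}$ bound all factors and their inverses, and let $I$ be a compact zoom range containing $[\bar{\Omega}^{-3}, \bar{\Omega}^{3}]$. For the system of Subsection \ref{subsec-register}, the synthesis problem with $I_{0}=I$ is undecidable for reachability specifications that read inputs, events and the box $\{1\}$.
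\end{theorem}

\begin{proof}
Take an independent triple of factors. If it lies on one side of $1$, exchange a suitable member for a factor from the other side. We obtain independent factors $a_{0}, a_{1}, a_{2}$ such that $1$ separates $a_{0}$ from $a_{1}$ and $a_{2}$.

Regard $\mathfrak{M}$ as a cellular automaton of radius one in which only cell $0$ is initially non-blank. For $p=(p_{1}, p_{2})\in\mathbb{N}^{2}$, the tile $t(p)$ records the parity of $p_{1}+p_{2}$ and which coordinates of $p$ vanish. If $p_{1}+p_{2}=2i$, it also records cell $(p_{1}-p_{2})/2$ at time $i$. If $p_{1}+p_{2}=2i+1$, it records the two cells $(p_{1}-p_{2}\pm1)/2$ at time $i$. A tile recording the halting state occurs if and only if $\mathfrak{M}$ halts. Cells outside $[-i, i]$ are blank at time $i$. Hence there are computable maps such that, for $p_{1}, p_{2}\geq1$,
\begin{align*}
t(p_{1}, 0)&=\rho_{1}(t(p_{1}-1, 0)), \\
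t(0, p_{2})&=\rho_{2}(t(0, p_{2}-1)), \\
t(p_{1}, p_{2})&=\rho(t(p_{1}-1, p_{2}), t(p_{1}, p_{2}-1)).
\end{align*}
Here $\rho_{1}$ is defined only on tiles recording $p_{2}=0$, and $\rho_{2}$ only on tiles recording $p_{1}=0$. Put $\chi(\nu):=t(p)$ if $\nu\in a_{1}^{-p_{1}}a_{2}^{-p_{2}}a_{0}^{\mathbb{Z}}$ with $p\in\mathbb{N}^{2}$, and leave $\chi$ undefined elsewhere. By independence, $p$ is unique.

The opening is one command $\Omega_{0}$. The final check is the test $\nu=1$, and is allowed only for the claim $t(0, 0)$. An offer for $t$ is a representation $t=\rho_{1}(t'_{1})$, $t=\rho_{2}(t'_{2})$ or $t=\rho(t'_{1}, t'_{2})$. The block for the premise $t'_{i}$ is the command $a_{i}$, followed by as many commands $a_{0}$ as the controller wishes. All of them must succeed.

After this block, $\nu$ has been multiplied by an element of $a_{i}a_{0}^{\mathbb{Z}}$, so the truth of the new claim does not depend on the number of commands $a_{0}$. If all premises of an offer would be true, the three recursions and the uniqueness of $p$ show that $t$ is true. The environment can therefore keep a false claim false, and a false claim never passes the test. So the controller loses for every $\mu_{0}$ if $\mathfrak{M}$ does not halt.

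Conversely, let $\nu_{p}$ be the element of $a_{1}^{-p_{1}}a_{2}^{-p_{2}}a_{0}^{\mathbb{Z}}$ in $[1, \max\{a_{0}, 1/a_{0}\})$, so that $\nu_{(0, 0)}=1$. The commands $a_{i}$ and $a_{0}$ move the register in opposite directions. Hence a nonnegative number of commands $a_{0}$ returns $a_{i}\nu_{p}$ to this interval, through values in $[\bar{\Omega}^{-1}, \bar{\Omega}^{2}]$. By induction on $p_{1}+p_{2}$, the controller wins from the claim $t(p)$ at $\nu_{p}$. If $t(p)$ is halting, then $\mu_{0}:=\nu_{p}/\Omega_{0}^{2}\in I$ gives the register $\nu_{p}$ after the opening, and the controller wins.
\end{proof}

Theorems \ref{thm-3} and \ref{thm-5} classify all finite sets of rational factors that contain a zoom-in and a zoom-out. For such a set, the synthesis problem with rational data and compact zoom ranges is decidable if and only if the rank is at most two. Unlike Theorem \ref{thm-4}, Theorem \ref{thm-5} relies on an equality test, and its winning initial parameters are grazing.

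\section{Illustrative Example}
\label{sec-example}

Take the system of Subsection \ref{subsec-register} with $\Omega_{\out}=2$ and $\Omega_{\ini}=2/3$. The controller must keep moving between free and marked sites, and no zoom may be skipped. In terms of the register, it must multiply $\nu$ by $2$ or by $2/3$ forever without leaving $I$.

For $I=[1, 5/2]$, the safety iteration on the register removes, up to endpoints, the intervals
\begin{gather*}
(\tfrac{5}{4}, \tfrac{3}{2}),\quad (\tfrac{15}{8}, \tfrac{9}{4}),\quad (1, \tfrac{9}{8}),\quad (\tfrac{3}{2}, \tfrac{27}{16}), \\
(\tfrac{9}{4}, \tfrac{5}{2}),\quad (\tfrac{9}{8}, \tfrac{5}{4}),\quad (\tfrac{27}{16}, \tfrac{15}{8}),
\end{gather*}
in this order. It stops after seven steps with the empty set.

For $I=[1, 3]$, nothing is removed. The look-up table has two entries: zoom out if $\nu<3/2$, and zoom in otherwise. For non-grazing $\nu$, this is the only successful command. The resulting sequence of commands codes the irrational rotation of $\log_{3}\nu$ by $\log_{3}2$, and so determines $\nu$. The infinitely many states on one closed-loop run are thus pairwise distinguishable by inputs and events. The controller is finite, although the abstraction has no finite bisimulation quotient.

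Finally, keep $I=[1, 3]$ and let the aim be to pass the test $\nu=1$. The reachability iteration adds $1, \frac{3}{2}, \frac{9}{4}, \frac{9}{8}, \ldots$, which form an infinite backward orbit, and it adds only finitely many values at each step. Grazing parameters must therefore be excluded in Theorem \ref{thm-1}.

\section{Conclusion}
\label{sec-conclusion}

We studied controller synthesis on abstractions generated by a zoom quantizer. For a compact zoom range and factors of rank at most two, the fixed-point algorithm terminates on non-grazing parameters and gives a finite controller, and synthesis is decidable for rational data. For games against an environment, removing the lower bound on the range or raising the rank to three makes synthesis undecidable. We have not settled whether undecidability persists without an environment, or in rank three for a fixed or non-grazing initial parameter. It also remains open whether the iteration bound for algebraic data can be made singly exponential.

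\end{document}
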